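# How Many Edges Are Needed to Beat the Factor of Two for Node Cover?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal node cover of a subgraph is a lower bound on that of the whole graph. Gusfield and Pitt showed that some forest always gives a bound within a factor of two. We study how far this factor falls when the forest is replaced by an arbitrary subgraph with a limited number of edges, chosen and solved with unlimited computation. For each fixed γ > 0 and all large n, we construct n-node graphs in which no subgraph with $n^{1+c/\log\log n}$ edges achieves the factor 2 − γ, where c = c(γ) > 0. For every budget between 3n and n·polylog n edges, we show that the best worst-case factor is $2-(\log n)^{-1/2+o(1)}$. For fixed 0 < α ≤ 1 and large n, a budget of $n^{1+\alpha}$ edges always achieves 2 − Ω(α). The first and third results extend, with d in place of 2, to set cover with each element in at most d sets, for fixed d. The positive results assert that good subgraphs exist and make no claim about running time.

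## 1. Introduction

The weighted node cover problem has many factor of two approximation algorithms. Gusfield and Pitt [GP] gave a particularly concrete account of this factor. Their algorithm A′ builds a node cover of G together with a forest in G whose own optimum is at least half the weight of that cover. They showed that the algorithm of Bar-Yehuda and Even [BE81] is an implementation of A′. They also observed that any subgraph can supply such a lower bound, and they asked whether sharper estimates of the error of a cover would lead to better approximations.

Forests can do no better. For odd n, the complete graph needs n − 1 nodes in a cover, while each of its forests needs at most (n − 1)/2. But one could use a planar subgraph, a union of a hundred forests, or any n log n edges. The NP-hardness of all constant factors below two, proved in a recent preprint [O26], does not say whether such subgraphs are good enough, since they may be hard to find or to solve.

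Let ρ(n, M) be the best factor that subgraphs with at most M edges achieve on all weighted n-node graphs. We prove three bounds, for all large n.

First, in section 2, we construct unweighted graphs showing that

$$\rho(n,\Delta n)\ \ge\ 2-O\!\left(\log\log n\,\sqrt{\frac{\log(\Delta\log n)}{\log n}}\right)\qquad(2\le\Delta\le n).$$

The same construction shows that a constant improvement on two requires $n^{1+\Omega(1/\log\log n)}$ edges. It also shows that the error bound of [GP] cannot be improved by a constant factor by adding up any number of linear inequalities, each valid for all covers of some sparse subgraph.

Second, in section 3, we prove

$$\rho(n,3n)\ \le\ 2-\Omega(1/\sqrt{\log n}).$$

Hence, for budgets from 3n to n·polylog n, our examples determine the gain over two to within a factor $O((\log\log n)^{3/2})$.

Third, in section 4, we prove

$$\rho(n,\Delta n)\ \le\ 2-\Omega(\log\Delta/\log n)\qquad((\log n)^5\le\Delta\le n).$$

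So the number of edges needed for a small constant gain γ lies between $n^{1+c(\gamma)/\log\log n}$ and $n^{1+O(\gamma)}$. We do not close this gap. The first and third bounds also hold, with d in place of 2, for the set cover and shared resource problems of [GP] with fixed d.

The closest earlier lower bound is that of Arora, Bollobás, Lovász and Tourlakis [ABLT]. They prove a gap of 2 − o(1) for several families of linear programs, including those whose inequalities each involve few nodes. Our subgraphs may span all the nodes. On the positive side, packings of edges and short odd cycles give the factor 2 − Ω(log log n / log n) [BE85], [MS]. Karakostas [K] obtains $2-\Omega(1/\sqrt{\log n})$ relative to a semidefinite program on the whole graph; our second bound attains this with a subgraph of 3n edges. Fomin et al. [F+] beat the factor d by some constant, for unit weights, using boundedly many oracle calls of size $O(n^{1+\alpha})$. Our third bound has a gain linear in α, allows weights, and extends to subpolynomial Δ. The sources of our methods are given in the sections that use them.

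### 1.1. Definitions

Logarithms are natural. A *hypergraph* G has a set V of n nodes and a set of nonempty subsets of V called edges. It is *d-uniform* if every edge has d nodes, so a graph is a 2-uniform hypergraph. A *subgraph* keeps all the nodes and some of the edges. A *cover* is a set of nodes meeting every edge. Given node weights w ≥ 0, we write τ(G) for the least weight of a cover. Hypergraphs with edges of size at most d are the set cover instances in which each element lies in at most d sets.

**Definition:** $\rho_d(n,M)$ is the least ρ such that every weighted d-uniform G on n nodes has a subgraph S with at most M edges and τ(G) ≤ ρ·τ(S). Thus ρ = ρ₂.

**Definition:** S is *Δ-sparse* if each edge can be assigned to one of its own nodes so that no node receives more than Δ edges.

Forests are 1-sparse and planar graphs are 3-sparse. Graphs of maximum degree or treewidth at most Δ are Δ-sparse.

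## 2. The Construction and Its Interpretation

Fix d ≥ 2, 0 < ε ≤ 1/d and Δ ≥ 2. Put

$$\eta=\frac{\varepsilon}{4},\qquad \delta=\frac{\eta}{\sqrt{2\log(2d\Delta/\varepsilon)}},\qquad t=\frac{\delta}{4},\qquad m=\left\lceil \frac{\log(8d/\varepsilon)}{t^2}\right\rceil,\qquad \zeta=e^{2\pi i/d}.$$

Let Σ be the unit sphere in $\mathbb C^m=\mathbb R^{2m}$, with Euclidean distance and the uniform probability measure.

**Construction B**

1. Choose a maximal set of points of Σ with pairwise distances greater than t. Call them *centers*, and let N be their number. Partition Σ into *cells* by assigning each point to a nearest center, breaking ties in a fixed order.
2. For a given n ≥ 2N/ε, place n nodes at the centers. A center whose cell has measure a receives at most ⌈an⌉ nodes.
3. Make d distinct nodes an edge if they can be ordered $v_0,\dots,v_{d-1}$ so that, for some y ∈ Σ, each $v_j$ is within distance δ of $\zeta^j y$.

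Step 2 is possible because the cell measures sum to one. Every point of a cell is within t of its center, by maximality. Comparing volumes of balls of radius t/2 gives $N\le(3/t)^{2m}$. For d = 2, the edges join nearly antipodal nodes.

### 2.1. Covers of G and of its subgraphs

Let G be the hypergraph just constructed. We use Lévy's inequality in the following form [M, Theorem 14.1.1]. If A ⊆ Σ has measure at least 1/2, then the points at distance more than t from A have measure at most $2e^{-t^2m}$. With our choice of m, this is at most ε/(4d).

**Lemma 1:** Every set J of at least εn nodes contains an edge.

**Proof:** Let $J_r$ be the set of points of Σ within distance r of a node of J. A cell of measure a holds at most an + 1 nodes. The cells holding nodes of J therefore have total measure at least ε − N/n ≥ ε/2, and they lie in $J_t$.

The set $J_{3t}$ has measure greater than 1/2. Otherwise Lévy's inequality would apply to its complement, which is at distance at least 2t from $J_t$, and would give ε/2 ≤ ε/(4d). Applying the inequality to $J_{3t}$, we find that the complement of $J_{4t}=J_\delta$ has measure at most ε/(4d) < 1/d.

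Multiplication by ζ preserves measure. Hence some y has $\zeta^jy\in J_\delta$ for all j. Choose a node $v_j\in J$ within δ of each $\zeta^jy$. The d points $\zeta^jy$ are at mutual distance at least 2 sin(π/d) ≥ 4/d > 2δ. So the $v_j$ are distinct and form an edge. □

**Lemma 2:** There is a random set C of nodes that contains each node with probability at most 1/d + ε/2, and misses each edge with probability at most ε/(2Δ).

**Proof:** Let $g\in\mathbb C^m$ have independent standard normal real and imaginary parts, and put $Z(x)=\sum_k g_kx_k$. The map Z is complex linear, and Z(x) is distributed as |x| times a standard normal point of the plane. In particular,

$$\Pr[\,|Z(x)|>\eta\,]\le e^{-\eta^2/(2\delta^2)}=\frac{\varepsilon}{2d\Delta}\qquad\text{whenever }|x|\le\delta. \tag{1}$$

Let W be the closed sector of the plane with arguments from 0 to 2π/d. Put a node located at x into C if Z(x) is within distance η of W.

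For x ∈ Σ, the point Z(x) lies in W with probability 1/d. The boundary of W lies in two lines through the origin. The probability that Z(x) is within η of a given such line is at most $2\eta/\sqrt{2\pi}<\eta$. So each node is in C with probability at most 1/d + 2η.

Now fix an edge $v_0,\dots,v_{d-1}$ and a point y as in step 3. Since $Z(\zeta^jy)=\zeta^jZ(y)$, one of these d values lies in W. So C can miss the edge only if $|Z(v_j-\zeta^jy)|>\eta$ for some j. By (1), this has probability at most ε/(2Δ). □

**Theorem 1:** There is an absolute constant c₀ with the following property. Let d ≥ 2, 0 < ε ≤ 1/d, Δ ≥ 2 and Λ = log(Δ/ε). Suppose that

$$\log n\ \ge\ c_0\,\varepsilon^{-2}\log(1/\varepsilon)\,\Lambda\log(\Lambda/\varepsilon). \tag{2}$$

Then there is a d-uniform hypergraph G on n nodes such that:

(a) every cover of G has more than (1 − ε)n nodes;

(b) every subgraph with at most Δn edges has a cover with at most (1/d + ε)n nodes;

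(c) every Δ-sparse subgraph has a random cover containing each node with probability at most 1/d + ε.

**Proof:** Since 2 ≤ d ≤ 1/ε, we have $t^{-2}=O(\varepsilon^{-2}\Lambda)$ and $m=O(\varepsilon^{-2}\Lambda\log(1/\varepsilon))$. Also log(2N/ε) ≤ log(2/ε) + 2m log(3/t). For large enough c₀, condition (2) therefore gives n ≥ 2N/ε, and construction B applies.

The complement of a cover contains no edge, so Lemma 1 gives (a).

For (b), take C from Lemma 2 and add one node from each edge of the subgraph that C misses. The expected size of the resulting cover is at most (1/d + ε/2)n + Δn·ε/(2Δ).

For (c), repair each missed edge by adding the node to which it is assigned. A given node is added with probability at most Δ·ε/(2Δ). □

**Corollary 1:** Fix d ≥ 2 and let n be sufficiently large.

(i) For 2 ≤ Δ ≤ n,
$$\rho_d(n,\Delta n)\ge d-O_d\!\left(\log\log n\,\sqrt{\log(\Delta\log n)/\log n}\right).$$

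(ii) For each fixed γ ∈ (0,1) there is c = c(d,γ) > 0 such that $\rho_d(n,n^{1+c/\log\log n})>d-\gamma$.

**Proof:** Whenever Theorem 1 applies, unit weights give

$$\rho_d(n,\Delta n)>\frac{1-\varepsilon}{1/d+\varepsilon}\ge d-d(d+1)\varepsilon. \tag{3}$$

For (i), take $\varepsilon=a\log\log n\sqrt{\log(\Delta\log n)/\log n}$, where a ≥ 1 is a constant. If ε > 1/d, the right side of (3) is negative and there is nothing to prove. Otherwise log(1/ε) ≤ log log n, Λ ≤ log(Δ log n), and log(Λ/ε) ≤ 3 log log n. So (2) holds once a² ≥ 3c₀.

For (ii), take ε = γ/(d(d+1)) and $\Delta=n^{c/\log\log n}$. For large n we have Λ log(Λ/ε) ≤ 4c log n. So (2) holds if c is small enough. □

### 2.2. Can the error bound be improved?

Gusfield and Pitt call w(H − I) the size of the *error* of a cover H against an optimal cover I. For their algorithm A they prove that it is at most w(I). Each step of their tax argument is a linear inequality in the indicator vector of I, valid because I covers a certain star. The argument adds these inequalities. The local ratio method [BE85] works the same way with other subgraphs.

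Part (b) of Theorem 1 does not limit such arguments, because the subgraphs used may together include every edge of G. Part (c) does.

**Definition:** A linear inequality in variables $x_v$, v ∈ V, is *Δ-local* if there is a Δ-sparse subgraph of G all of whose covers satisfy it.

**Corollary 2:** Let G be as in Theorem 1. The point with every coordinate equal to 1/d + ε satisfies all Δ-local inequalities. Consequently, if H is a cover of G and the error bound

$$\sum_{v\in H}(1-x_v)\le\beta\sum_{v\in V}x_v$$

holds for every real vector x satisfying the Δ-local inequalities, then β ≥ d − 1 − d(d+1)ε.

**Proof:** Put p = 1/d + ε ≤ 1, and let S be Δ-sparse. Add nodes at random to the cover in (c) so that every node has probability exactly p. This writes (p,…,p) as an average of covers of S, which proves the first claim. At this point the error bound reads |H|(1 − p) ≤ βnp. By (a),

$$\beta\ge(1-\varepsilon)(1-p)/p\ge(1-\varepsilon)/p-1,$$

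and the second inequality in (3) finishes the proof. □

For graphs this says β ≥ 1 − 6ε, while [GP] achieves β = 1. So their question about provably better error bounds has a negative answer for this class of arguments, even with $\Delta=n^{c(\varepsilon)/\log\log n}$. The corollary concerns what such arguments can prove. It does not address performance in practice, or exchange arguments that use the optimality of I.

### 2.3. Earlier uses of the sphere

For d = 2, the graph G is a finite Borsuk graph, and both lemmas use familiar methods. Lemma 1 is a concentration argument of the kind used by Feige, Langberg and Schechtman [FLS]. Lemma 2 uses the Gaussian threshold rounding of Karger, Motwani and Sudan [KMS] and Halperin [H]. For subgraphs of constant degree, a qualitative form of Theorem 1(b) can be read off by applying that rounding to the semidefinite gap examples of Kleinberg and Goemans [KG]. Replacing the antipodal map by a symmetry of order d goes back at least to Alon, Frankl and Lovász [AFL]. The next two sections show that the bounds obtained in this way are close to the truth.

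## 3. From Forests to 3n Edges

In this section G is a graph with at least one edge. Let B be the largest value of τ(S) over subgraphs S with at most 3n edges. We turn the cheap covers of all these subgraphs into one random set, and then round that set to a cover of G.

### 3.1. Choosing the edges

**Definition:** For nonnegative edge weights μ, let $\deg_\mu\in\mathbb R^V$ be the vector of weighted degrees, and let

$$Q_\mu(y)=\sum_{uv}\mu_{uv}(y_u+y_v)^2.$$

Note that $\langle\deg_\mu,y\rangle=\sum_{uv}\mu_{uv}(y_u+y_v)$.

We use a theorem of Batson, Spielman and Srivastava. For any finite family of linear forms $\ell_e$ on $\mathbb R^n$, there are numbers $s_e\ge0$, at most 2n of them nonzero, such that

$$\sum_e\ell_e(y)^2\le\sum_e s_e\ell_e(y)^2\le34\sum_e\ell_e(y)^2\qquad\text{for all }y.$$

This is [BSS, Theorem 3.1] with parameter 2, after a change of basis on the span of the forms.

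We also need to preserve degrees exactly. Linear-size sparsifiers that do so are known [LWZ]. The weak form we need has a short proof.

**Lemma 3:** For every μ ≥ 0 there is ν ≥ 0, supported on at most 3n edges of G, with $\deg_\nu=\deg_\mu$ and $Q_\mu\le68\,Q_\nu$.

**Proof:** Apply the theorem to the forms $\sqrt{\mu_{uv}}\,(y_u+y_v)$ and divide the resulting weights by 68. This gives weights λ on at most 2n edges with

$$Q_\mu/68\le Q_\lambda\le Q_\mu/2.$$

We claim that $b=\deg_\mu-\deg_\lambda$ is the degree vector of some nonnegative edge weighting. By Farkas' lemma, it suffices to show ⟨b,y⟩ ≥ 0 whenever $y_u+y_v\ge0$ on all edges.

For s > 0, let $y^s_v$ be the sign of $y_v$ if $|y_v|>s$, and zero otherwise. Then $y=\int_0^\infty y^s\,ds$. On an edge uv, if $y_u<-s$ then $y_v>s$. So $z=y^s_u+y^s_v$ lies in {0,1,2}, and z ≤ z² ≤ 2z. Hence

$$\langle\deg_\lambda,y^s\rangle\le Q_\lambda(y^s)\le Q_\mu(y^s)/2\le\langle\deg_\mu,y^s\rangle.$$

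Integrating over s proves the claim. By Carathéodory's theorem for cones, $b=\deg_\sigma$ for some σ ≥ 0 supported on at most n edges. Take ν = λ + σ. □

**Lemma 4:** There is a random set C, always of weight at most B, such that with $p_v=\Pr[v\in C]$ every edge uv satisfies

$$\Pr[\,C\text{ contains both or neither of }u,v\,]\ \le\ 68\,(p_u+p_v-1). \tag{4}$$

**Proof:** For a set C, let $y_v=1/2$ on C and $y_v=-1/2$ elsewhere. Put $a_{uv}(C)=y_u+y_v\in\{-1,0,1\}$.

Given a probability distribution μ on the edges, take ν from Lemma 3. Let C be an optimal cover of the support of ν, so that w(C) ≤ B. On that support $a_e\in\{0,1\}$, and so $a_e^2=a_e$. Therefore

$$\sum_e\mu_ea_e^2\le68\sum_e\nu_ea_e^2=68\sum_e\nu_ea_e=68\sum_e\mu_ea_e,$$

where the last equality uses $\deg_\nu=\deg_\mu$.

Thus, against each μ, some set of weight at most B makes the average of $a_e^2-68a_e$ nonpositive. By the minimax theorem, one distribution on such sets has $\mathrm E[a_e^2]\le68\,\mathrm E[a_e]$ for every edge e. This is (4). □

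The set C need not cover G. However, (4) says that if the ends of an edge both have probability near 1/2, then C nearly always contains exactly one of them.

### 3.2. Accuracy of the best subgraph

We use the separation theorem of Arora, Rao and Vazirani [ARV], as strengthened by Lee and by Chawla, Gupta and Räcke. The following is a special case of [ALN, Theorem 3.1]. There are absolute constants c₁ > 0 and 0 < q < 1 such that every finite $Y\subset L_1$ with |Y| ≥ 2 has a random subset U satisfying

$$\Pr\!\left[f\in U\ \text{ and }\ \mathrm{dist}(f',U)\ge c_1/\sqrt{\log|Y|}\right]\ge q$$

for all f, f′ ∈ Y at distance at least 1. The rounding below follows the pattern of [H] and [K].

**Theorem 2:** There is an absolute constant c > 0 such that every weighted graph G on n ≥ 2 nodes has a subgraph S with at most 3n edges and

$$\tau(G)\le\left(2-c/\sqrt{\log n}\right)\tau(S).$$

**Proof:** We may assume that G has an edge. Take C from Lemma 4, and let $X_v$ be the indicator of the event v ∈ C. Let Y consist of the random variables $X_v$ and $1-X_v$, as points of $L_1$ with distance E|f − f′|. Then 2 ≤ |Y| ≤ 2n. The distance from $X_v$ to $1-X_v$ is 1, and the distance from $X_u$ to $1-X_v$ is the left side of (4).

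Let U be the random subset given by the separation theorem, and put

$$r=c_1/\sqrt{\log 2n},\qquad\gamma=\min(r/137,\ q/4).$$

Call a node *high* if $p_v>1/2+\gamma$, *low* if $p_v<1/2-\gamma$, and *middle* otherwise. Let J be the set of middle nodes v with $X_v\in U$ and $\mathrm{dist}(1-X_v,U)\ge r$. Each middle node is in J with probability at least q. Let H consist of the high nodes and the middle nodes outside J.

We check that H is always a cover. By (4), every edge has $p_u+p_v\ge1$, so an edge with a low end has a high end. If an edge uv had both ends in J, the distance from $X_u$ to $1-X_v$ would be at least r. But (4) bounds this distance by 136γ < r.

Next, every node satisfies $\Pr[v\in H]\le p_v/(1/2+\gamma)$. This is immediate for high and low nodes. For a middle node,

$$\Pr[v\in H]\le1-q\le1-4\gamma\le\frac{1/2-\gamma}{1/2+\gamma}\le\frac{p_v}{1/2+\gamma}.$$

Since $\sum_v w(v)p_v\le B$, we obtain

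$$\tau(G)\le\mathrm E\,w(H)\le\frac{B}{1/2+\gamma}\le(2-2\gamma)B.$$

Finally $\gamma=\Omega(1/\sqrt{\log n})$, and we take S to be a subgraph attaining B. □

Together with Corollary 1(i), this gives the following.

**Corollary 3:** For fixed k, all large n, and $3\le\Delta\le(\log n)^k$,

$$\Omega\!\left(\frac1{\sqrt{\log n}}\right)\le2-\rho(n,\Delta n)\le O_k\!\left(\frac{(\log\log n)^{3/2}}{\sqrt{\log n}}\right).$$

## 4. Larger Subgraphs, Set Cover and Shared Resources

We now allow more edges and any fixed d. Let G have n ≥ 4 nodes and edges of size at most d. Let Δ ≥ 1, and let B be the largest value of τ(S) over subgraphs with at most Δn edges. The next lemma combines a standard sampling argument, also used in [F+], with the minimax theorem.

**Lemma 5:** There is a random set C, always of weight at most B, that misses each edge with probability at most 1/Δ.

**Proof:** Let μ be a distribution on the edges, and draw ⌊Δn⌋ edges independently from it. A fixed set that misses μ-mass greater than 1/Δ covers the sample with probability at most $e^{-\lfloor\Delta n\rfloor/\Delta}\le e^{1-n}$. Since $2^ne^{1-n}<1$, some sample is covered by no such set. An optimal cover of that sample has weight at most B and misses μ-mass at most 1/Δ. The minimax theorem now gives the required distribution. □

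We round by taking a vote among independent copies of C. The estimate we need is proved in the appendix.

**Lemma 6:** Let d ≥ 2 and h ≥ 1 be integers. Put j = 100h², K = dj + h and $p_1=(1+h/K)/d$. Then, for every p ∈ [0,1],

$$\Pr[\mathrm{Bin}(K,p)>j]\le p/p_1.$$

**Theorem 3:** For each d ≥ 2 there is $c_d>0$ such that the following holds for all sufficiently large n and all $(\log n)^5\le\Delta\le n$. Every weighted hypergraph G on n nodes, with edges of size at most d, has a subgraph S with at most Δn edges and

$$\tau(G)\le\left(d-c_d\,\frac{\log\Delta}{\log n}\right)\tau(S).$$

**Proof:** Put h = ⌈2(d+1) log n / log Δ⌉, and take j, K and p₁ as in Lemma 6. Then $K=O_d((\log n)^2)$, so $K\le\sqrt\Delta$ for large n. Draw K independent copies of the set C of Lemma 5. Let H be the set of nodes lying in more than j of the copies.

The probability that a given edge is missed by at least h copies is at most

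$$\binom Kh\Delta^{-h}\le\Delta^{-h/2}\le n^{-d-1}.$$

There are at most $n^d$ edges. So with probability at least 1 − 1/n, every edge is met by at least K − h + 1 = dj + 1 copies. In that event every edge has a node lying in more than j copies, and H is a cover.

Write $p_v=\Pr[v\in C]$ and θ = h/K = 1/(100dh + 1). By Lemma 6,

$$(1-1/n)\,\tau(G)\le\mathrm E\,w(H)\le\sum_v\frac{w(v)p_v}{p_1}\le\frac{dB}{1+\theta}.$$

Since Δ ≤ n, we have h ≤ (2d+3) log n / log Δ. Hence $\theta=\Omega_d(\log\Delta/\log n)$, and in particular θ ≥ 4/n for large n. It follows that (1 + θ)(1 − 1/n) ≥ 1 + θ/2. Therefore τ(G) ≤ d(1 − θ/4)B, and we take S to attain B. □

The result carries over to the *shared resource minimization* problem of [GP]. There are n weighted resources, and each job lists at most d nonempty sets of them. A solution must contain one whole set from each job's list.

Form a hypergraph on the resources by making an edge from each way of picking one resource from every set of a job. A set of resources completes the job exactly when it meets all these edges. Apply Theorem 3, and for each edge of S keep one job that produced it. This leaves at most Δn jobs, whose optimum is at least τ(S). So Theorem 3 holds with jobs in place of edges. Corollary 1 holds as well, since a hypergraph is the special case in which every listed set is a singleton.

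In summary, a forest proves the factor two and in general no more. A linear number of edges gains $\Omega(1/\sqrt{\log n})$, and this is nearly all that n·polylog n edges can gain. A constant gain needs $n^{1+\Omega(1/\log\log n)}$ edges, and some constant gain is always available with $n^{1+\alpha}$ edges. We leave open whether polynomially many edges per node are necessary.

## 5. Appendix: Proof of Lemma 6

Let f(p) = Pr[Bin(K,p) > j], which is nondecreasing in p. Note that $Kp_1=j+2h/d\le1.01j$. If p ≥ p₁, there is nothing to prove.

Suppose 0.6p₁ ≤ p ≤ p₁. Put p₀ = j/K ≤ 1/2. A binomial distribution with an integer mean has that mean as a median [KB], so f(p₀) ≤ 1/2. The relative entropy of Bin(K,p₁) with respect to Bin(K,p₀) is at most

$$\frac{K(p_1-p_0)^2}{p_0(1-p_0)}=\frac{4h^2}{d^2j(1-p_0)}\le\frac{2h^2}{j}=\frac1{50}.$$

By Pinsker's inequality, their total variation distance is at most 1/10. Hence f(p) ≤ f(p₁) ≤ 0.6 ≤ p/p₁.

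Finally suppose p < 0.6p₁. The mean Kp is then at most 0.7j, and the variance is at most Kp. Since j ≥ 100, Chebyshev's inequality gives

$$f(p)\le\frac{Kp}{(0.3j)^2}\le\frac{p}{p_1}\cdot\frac{1.01}{0.09j}\le\frac p{p_1}.\qquad\square$$

## 6. References

[ABLT] Arora, S., B. Bollobás, L. Lovász and I. Tourlakis, "Proving Integrality Gaps without Knowing the Linear Program", Theory of Computing 2 (2006).

[AFL] Alon, N., P. Frankl and L. Lovász, "The Chromatic Number of Kneser Hypergraphs", Trans. Amer. Math. Soc. 298 (1986).

[ALN] Arora, S., J. R. Lee and A. Naor, "Euclidean Distortion and the Sparsest Cut", J. Amer. Math. Soc. 21 (2008); arXiv:math/0508154.

[ARV] Arora, S., S. Rao and U. Vazirani, "Expander Flows, Geometric Embeddings and Graph Partitioning", J. ACM 56 (2009).

[BE81] Bar-Yehuda, R. and S. Even, "A Linear-Time Approximation Algorithm for the Weighted Vertex Cover Problem", J. Algorithms 2 (1981).

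[BE85] Bar-Yehuda, R. and S. Even, "A Local-Ratio Theorem for Approximating the Weighted Vertex Cover Problem", Ann. Discrete Math. 25 (1985).

[BSS] Batson, J., D. A. Spielman and N. Srivastava, "Twice-Ramanujan Sparsifiers", SIAM J. Computing 41 (2012); arXiv:0808.0163.

[F+] Fomin, F. V., T.-N. Le, D. Lokshtanov, S. Saurabh, S. Thomassé and M. Zehavi, "Lossy Kernelization for (Implicit) Hitting Set Problems", arXiv:2308.05974 (2023).

[FLS] Feige, U., M. Langberg and G. Schechtman, "Graphs with Tiny Vector Chromatic Numbers and Huge Chromatic Numbers", SIAM J. Computing 33 (2004).

[GP] Gusfield, D. and L. Pitt, "Understanding Approximations for Node Cover and Other Subset Selection Problems", Yale University, YALEU/DCS/TR-308 (1984).

[H] Halperin, E., "Improved Approximation Algorithms for the Vertex Cover Problem in Graphs and Hypergraphs", SIAM J. Computing 31 (2002).

[K] Karakostas, G., "A Better Approximation Ratio for the Vertex Cover Problem", ACM Trans. Algorithms 5 (2009).

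[KB] Kaas, R. and J. M. Buhrman, "Mean, Median and Mode in Binomial Distributions", Statistica Neerlandica 34 (1980).

[KG] Kleinberg, J. and M. X. Goemans, "The Lovász Theta Function and a Semidefinite Programming Relaxation of Vertex Cover", SIAM J. Discrete Math. 11 (1998).

[KMS] Karger, D., R. Motwani and M. Sudan, "Approximate Graph Coloring by Semidefinite Programming", J. ACM 45 (1998).

[LWZ] Lau, L. C., R. Wang and H. Zhou, "Spectral Sparsification by Deterministic Discrepancy Walk", Symposium on Simplicity in Algorithms (2025).

[M] Matoušek, J., *Lectures on Discrete Geometry*, Springer, 2002.

[MS] Monien, B. and E. Speckenmeyer, "Ramsey Numbers and an Approximation Algorithm for the Vertex Cover Problem", Acta Informatica 22 (1985).

[O26] OpenAI, "The Factor-Two Hardness Threshold for Vertex Cover", preprint, github.com/openai/math (2026).
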